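# Guiding Consistency Models: Stopped Noise, Optimal Query Complexity and the Cost of Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency models (CMs) are used as priors for inverse problems and reward guidance by alternating noising, denoising and a likelihood update. We determine, up to logarithmic factors, how many calls to a CM are needed to sample the posterior. If the posterior has Poincaré constant $C_P$ and the log-likelihood has slope $G$, the answer from a warm start is $\widetilde\Theta(1+C_PG^2)$. The upper bound comes from a new multistep sampler in which the likelihood only decides when to stop adding noise. It holds for every prior with finite second moment, in every dimension, and requires no regularity of the denoiser. The lower bound applies to all algorithms, even when the reward is linear and the CM is the exact flow of a uniformly accurate score. On the hard instances, one evaluation of that score identifies the posterior, whereas the CM must be called exponentially many times in the dimension. Perfect distillation can therefore make guidance exponentially harder.

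## 1 Introduction

A consistency model (Song et al., 2023) maps a noisy point to the endpoint of its probability-flow trajectory in one network call. Multistep sampling alternates this map with fresh noise. Spagnoletti et al. (2026a) bound the error of the iteration under stability assumptions on the denoiser. They leave open the extension to samplers guided by a likelihood or a reward.

In that setting the CM is trained on a prior $\pi$, and the goal is to sample $\nu\propto e^{-g}\pi$ for a function $g$ given at inference time. Practical solvers insert a gradient or proximal step for $g$ between denoising steps (Spagnoletti et al., 2025; Garber and Tirer, 2025). Their bias is hard to remove, because a CM supplies neither a score nor a transition density. It can persist even for an exact CM and vanishing step size (Section 3.3).

We ask whether a CM alone suffices for accurate guidance, and whether it is as useful as the diffusion model it was distilled from. Our results are the following.

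- **Guidance through the noise schedule.** We add noise along a straight line and stop at a random level determined by $g$. One denoising call then preserves $\nu$ up to an exponentially small error, for every prior.
- **A dimension-free error bound.** From a warm start, $\widetilde O(1+C_PG^2)$ such steps sample $\nu$, with polylogarithmic dependence on the accuracy. The learned map only needs to be accurate on average.
- **Optimality and the cost of distillation.** No algorithm improves this count by more than logarithmic factors. The same construction separates a CM exponentially from its teacher.

**Relation to existing work.** Spagnoletti et al. (2025) motivate their solver as a splitting of the Langevin diffusion, and Spagnoletti et al. (2026b) develop a gradient-flow formulation. Markov chains on the initial noise (e.g. Xia et al., 2026) target the right law, but their speed depends on the regularity of $g$ composed with the whole generator. Other methods use richer models: scores (Xu and Chi, 2024; Xun et al., 2025), two-time flow maps (Sabour et al., 2025) or stochastic flow maps (Holderrieth et al., 2026).

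Gupta et al. (2024) prove cryptographic hardness of posterior sampling given the score. Xun and Price (2026) prove lower bounds on score queries and note that CMs may fall outside their model. Our lower bound concerns a task that is easy given the score. We know of no earlier result of this kind.

Three ingredients of the upper bound come from elsewhere. Consistency training rests on the fact that the flow velocity is the conditional mean of the noise direction (Song et al., 2023). Stopping a straight path with an exponential clock is the mechanism of event-driven Monte Carlo (Peters and de With, 2012; Bouchard-Côté et al., 2018). Contraction of Gaussian noising under a Poincaré inequality appears in the analysis of the proximal sampler (Chen et al., 2022).

## 2 Background

**Notation.** For a law $\rho$ on $\mathbb R^d$, let $\rho_r=\rho*\mathcal N(0,r^2I)$. We write $\rho\mathsf K$ for the image of $\rho$ under a Markov kernel $\mathsf K$, and $\mathrm{TV}$ for half the total variation norm of a difference. A learned map may miss the support of a singular target, so we also use the truncated transport distance
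$$\mathsf T_t(\rho,\rho')=\inf\ \mathbb E\min\{1,|X-X'|/t\}\ \le\ \mathrm{TV}(\rho,\rho'),$$
where the infimum is over couplings. The letters $c,C$ denote positive universal constants.

**Diffusion models.** Let $\pi$ have finite second moment, and set $Y_r=X+rZ$ with $X\sim\pi$ and $Z\sim\mathcal N(0,I)$ independent. Other Gaussian noising schemes reduce to this one by rescaling. With $m_r(y)=\mathbb E[X\mid Y_r=y]$, the score is $\nabla\log\pi_r(y)=(m_r(y)-y)/r^2$. The probability-flow ODE is
$$\dot y_r=v_r(y_r),\qquad v_r(y)=-r\nabla\log\pi_r(y)=\mathbb E[Z\mid Y_r=y].\tag{1}$$
The field $v$ is smooth for $r>0$, solves the continuity equation for $(\pi_r)$, and satisfies $\mathbb E|v_r(Y_r)|\le\sqrt d$. Hence, if $y_t\sim\pi_t$, the solution exists almost surely on $(0,t]$ and $y_r\sim\pi_r$ (Ambrosio et al., 2008, Proposition 8.1.8). Its expected length is finite, so it has a limit $y_0\sim\pi$.

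**Consistency models.** The exact CM is $\Phi_t(y_t)=y_0$, and $\widetilde\Phi_t$ denotes a learned map, Borel in $(t,y)$. The *flow map of an approximate score* $\widetilde s$ is defined like $\Phi$, with $\widetilde s_r$ replacing $\nabla\log\pi_r$ in (1). All flow maps are set to $0$ where the limit does not exist.

**Guidance.** The posterior is $\nu\propto e^{-g}\pi$, where $e^{-g}$ is $\pi$-integrable. An algorithm knows $g$ and can sample an initial law $\rho^0$, which is *$M$-warm* if $\rho^0\le M\nu$. A *call* is one evaluation of $\widetilde\Phi_r(y)$, at any level $r>0$ and any point $y$.

## 3 Main results

### 3.1 Guidance by stopped noise

Fix a maximal level $t>0$. From the current point $x$, the **stopped step** proceeds as follows.

1. Draw $Z\sim\mathcal N(0,I)$ and an independent standard exponential variable $\mathcal E$.
2. Put $U(r)=g(x+rZ)-g(x)+r/t$. If $\mathcal E>2$, set $R=t$. Otherwise set $R=\min\{t,\ \inf\{r\ge0:U(r)\ge\mathcal E\}\}$.
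3. Return $\widetilde\Phi_R(x+RZ)$.

Noise that lowers the likelihood tends to be stopped early, and noise that raises it tends to run longer. This is the only guidance. Finding $R$ does not involve the network, and for a Gaussian linear model it amounts to solving a quadratic equation. We write $\mathsf K_t$ for the kernel of the step when $\widetilde\Phi=\Phi$.

**A1 (likelihood).** *The function $g$ is $C^2$, and there are $G>0$ and a matrix $H\succeq0$ such that*
$$-H\preceq\nabla^2g\preceq H,\qquad \operatorname{tr}H\le G^2,\qquad \int e^{|\nabla g|^2/G^2}\,d\nu\le2.$$

**A2 (posterior).** *For some $s\in[0,t/2]$ and all bounded smooth $f$,*
$$\operatorname{Var}_{\nu_s}f\le C_P\int|\nabla f|^2\,d\nu_s+\delta\,(\sup f-\inf f)^2.$$

**A3 (learned map).** *The errors $\varepsilon_r=\int\min\{1,|\widetilde\Phi_r-\Phi_r|/t\}\,d\nu_r$ satisfy $\varepsilon_t\le\varepsilon$ and $t^{-1}\int_0^t\varepsilon_r\,dr\le\varepsilon$, for some $\varepsilon\in[0,1]$.*

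For $s=\delta=0$, A2 is the usual Poincaré inequality. Taking $s>0$ admits discrete posteriors. Taking $\delta>0$ admits isolated components of negligible mass, as in the weak Poincaré inequalities of Röckner and Wang (2001).

**Proposition 3.1 (One-step bias).** *Assume A1 and $tG\le1/8$. For every prior $\pi$ with finite second moment,*
$$\mathrm{TV}(\nu\mathsf K_t,\nu)\le2e^{-1/(2tG)}.$$

The reason is that the straight lines $X+rZ$ and the trajectories of (1) carry the same net flux through any surface in space and time. The only error comes from lines on which $U$ fails to be monotone.

**Theorem 3.2 (Finite-horizon error).** *Assume A1–A3 and $tG\le1/8$. Let $\rho^n$ be the law after $n\ge1$ stopped steps from an $M$-warm start, and let $\omega(u)=u\log(e/u)$. Then*
$$\mathsf T_t(\rho^n,\nu)\le\sqrt M\exp\Big(-\frac{nt^2}{40(C_P+t^2)}\Big)+M\sqrt\delta+CnM\Big(e^{-1/(16tG)}+\omega(\varepsilon)\Big).\tag{2}$$
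*If $\widetilde\Phi=\Phi$, the bound holds in total variation with $\varepsilon=0$.*

**Corollary 3.3 (Number of calls).** *Let $\alpha\in(0,1/2]$, $\kappa\ge1+C_PG^2$ and $L=\log(2\kappa M/\alpha)$. For a large universal constant $C_1$, take*
$$t=\frac1{C_1GL},\qquad n=\lceil80\,C_1^2\,\kappa L^3\rceil.$$
*If the start is $M$-warm and A1–A3 hold with $\delta\le(\alpha/4M)^2$ and $\omega(\varepsilon)\le c\alpha/(nM)$, then $\mathsf T_t(\rho^n,\nu)\le\alpha$.*

Appendix B proves these three statements.

**Linear inverse problems.** Let $g(x)=|Ax-b|^2/(2\sigma^2)$, where $b=AX+\sigma Z'$ is drawn from the model, and put $H=A^\top A/\sigma^2$. Then $\nabla g(X)\sim\mathcal N(0,H)$. By the Markov and Jensen inequalities, A1 holds with $G^2=4\log_2(2/p)\operatorname{tr}H$, with probability at least $1-p$ over $b$. Moreover, the average of $\nu_r$ over $b$ is $\pi_r$. The average of $\varepsilon_r$ is therefore at most $\|\widetilde\Phi_r-\Phi_r\|_{L^2(\pi_r)}/t$, an error on the training distribution.

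**Starting from the prior.** Suppose that $g\ge0$ and $\pi(g>B)\le\alpha$. Conditioning $\pi$ on $\{g\le B\}$ gives a $2e^B$-warm law within $\alpha$ of $\pi$ in total variation. When $\delta=\varepsilon=0$, starting from $\pi$ thus gives error $2\alpha$ after $O(\kappa(B+\log(\kappa/\alpha))^3)$ calls.

**Remark 3.4 (Comparison with Spagnoletti et al., 2026a).** For an $m$-strongly log-concave target, their unguided step contracts in $W_2$ by $q_t=(1+mt^2)^{-1/2}$. With $C_P=1/m$, the rate in (2) is $(1-q_t^2)/40$. So guiding the CM of the prior achieves, in a different metric, the rate they obtain at level $t$ for a CM trained on the posterior itself, up to a constant. Theorem 3.2 uses no curvature bound and no Lipschitz constant of $\Phi$ or $\widetilde\Phi$.

### 3.2 A lower bound for all algorithms

The stopped step only uses noise levels below $1/G$. One might hope to gain by calling the CM at high noise, where it sees the whole prior.

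For a diffusion model and a linear reward $-g(x)=\langle h,x\rangle$, this works. Completing the square gives
$$\nabla\log\nu_r(y)=h+\nabla\log\pi_r(y+r^2h).\tag{3}$$
A uniformly accurate score for $\pi$ is thus one for $\nu$, and no Poincaré inequality is needed to sample (see Bruna and Han, 2024; Moitra et al., 2026). The next theorem shows that distillation removes this shortcut.

**Theorem 3.5 (The cost of distillation).** *Let $\Lambda$ exceed a universal constant, let $2\le k\le\Lambda$ be an integer, and put $g(x)=-x_0$ for $x=(x_0,\dots,x_k)\in\mathbb R^{k+1}$. There are priors $\pi^\xi$, $\xi\in\{\pm1\}^k$, supported in the ball of radius $\Lambda^8$, smooth approximate scores $\widetilde s^{\,\xi}$ with flow maps $\widetilde\Phi^\xi$, and a single law $\rho^0$, with the following properties.*

*(a) For all $r$ and $y$, $\ |\widetilde s^{\,\xi}_r(y)-\nabla\log\pi^\xi_r(y)|\le e^{-\Lambda}$.*

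*(b) The law $\rho^0$ is $3$-warm for every posterior $\nu^\xi$. For every $t\le1$, A1–A3 hold with $G=2$, $s=0$, $C_P=2^k\Lambda^{12}$, $\delta=e^{-\Lambda}$ and $\varepsilon=\min\{1,e^{-\Lambda}/t\}$.*

*(c) One evaluation of $\widetilde s^{\,\xi}$, at a fixed level and point, determines $\xi$ and hence $\nu^\xi$.*

*(d) Suppose a randomized adaptive algorithm makes at most $N$ calls to $\widetilde\Phi^\xi$ and, for every $\xi$, its output law is within $1/20$ of $\nu^\xi$ in $\mathsf T_1$. Then $N\ge2^k/20-1$.*

Appendix C contains the proof. The posterior puts constant mass on one of $2^k$ orthants. A call at low noise can inspect only one orthant. A call at high noise sees all of them, provided it is displaced by about $r^2h$ as in (3). As the noise decreases, however, this displacement acts as an ever stronger tilt. The trajectory overshoots and ends at a fixed atom, which erases what it has seen.

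**Corollary 3.6 (Optimal query complexity).** *For large $\kappa$, consider all instances satisfying the hypotheses of Corollary 3.3 with $M=3$ and $\alpha=1/20$. The least number of calls with which an algorithm can reach accuracy $\alpha$ on all of them lies between*
$$c\,\kappa/\log^{12}\kappa\qquad\text{and}\qquad C\,\kappa\log^3\kappa.$$

The proof closes Appendix C.

**Remark 3.7 (The implied score).** Spagnoletti et al. (2026a, Section 3.2) also model the learned map as the flow of a uniformly accurate score. They observe that this score can be read off from the map when the map is a diffeomorphism. By (c) and (d), recovering it for a singular prior can take exponentially many calls. A two-time flow map reveals the score through a short time step, so CMs are also exponentially weaker than two-time flow maps.

### 3.3 Two examples, and the bias of gradient guidance

Take $d=1$ and $g(x)=-x$, so that $\nu\propto e^x\pi$. Gradient and proximal guidance with step size $\theta t^2$ both give the chain
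$$X_j=\Phi_t(X_{j-1}+\theta t^2+tZ_j).$$

For $\pi=\mathcal N(0,1)$ we have $\Phi_t(y)=y/\sqrt{1+t^2}$. The stationary law is Gaussian with variance $1$ and mean $\theta t^2/(\sqrt{1+t^2}-1)$. As $t\to0$, it tends to the law proportional to $e^{2\theta x}\pi$.

For $\pi$ uniform on $\{\pm\frac12\}$ we have $\Phi_t(y)=\frac12\operatorname{sign}y$. With $\bar F$ the standard normal tail, the stationary odds of $+\frac12$ are
$$\bar F\big(\tfrac1{2t}-\theta t\big)\big/\bar F\big(\tfrac1{2t}+\theta t\big)\longrightarrow e^\theta.$$
The limit is now proportional to $e^{\theta x}\pi$. The first prior requires $\theta=\frac12$ and the second requires $\theta=1$, so no guidance weight is consistent for both.

The stopped step handles both priors. The Gaussian one is covered by Theorem 3.2. For the two-point prior, the proof of Proposition 3.1 bounds the one-step bias by $\mathbb E[e^{t|Z|-1}\mathbf 1\{t|Z|>1\}]\le2e^{-1/(2t^2)}$. Each switching probability is at least $e^{-2}\bar F(1/(2t))$. The stationary error of a two-state chain is the one-step bias divided by the sum of the switching probabilities, so it is $O(t^{-1}e^{-3/(8t^2)})$.

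## 4 Conclusion

From a warm start, guiding a consistency model takes $\widetilde\Theta(1+C_PG^2)$ calls. A multistep sampler with a likelihood-dependent noise level attains this count, and the teacher can be exponentially faster.

Two limitations remain. Model error is multiplied by $M$ in (2), so a cold start requires a very accurate network. The lower bound uses a singular prior and a reward that selects a region of exponentially small prior mass. We do not know whether the separation persists for smooth priors or for typical observations.

## A The flux identity and the law of the stopped noise

**Lemma A.1 (Flux identity).** *Let $X\sim\pi$ and $Y_r=X+rZ$. Let $\psi\in C^1([0,t]\times\mathbb R^d)$ satisfy $\mathbb E|\psi(0,X)|+\mathbb E\int_0^t|\frac d{dr}\psi(r,Y_r)|\,dr<\infty$. For every bounded Borel $f$,*
$$\mathbb E[\psi(0,X)f(X)]=\mathbb E[\psi(t,Y_t)f(\Phi_t(Y_t))]-\int_0^t\mathbb E\Big[f(\Phi_r(Y_r))\,\frac d{dr}\psi(r,Y_r)\Big]dr.$$

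*Proof.* We have $\frac d{dr}\psi(r,Y_r)=\partial_r\psi+\langle\nabla\psi,Z\rangle$, and conditioning on $Y_r$ replaces $Z$ by $v_r(Y_r)$. Let $(y_r)$ solve (1) with $y_t\sim\pi_t$. Then $y_r$ has the law of $Y_r$, and $\Phi_r(y_r)=y_0$. So the integrand equals $\mathbb E[f(y_0)\frac d{dr}\psi(r,y_r)]$.

Conditional Jensen gives the integrability needed for Fubini's theorem. The integral is therefore $\mathbb E[f(y_0)(\psi(t,y_t)-\psi(0,y_0))]$. Since $y_0=\Phi_t(y_t)\sim\pi$, this is the claim. ∎

In the rest of this appendix, assume A1 and put $\tau=tG\le1/8$. Define
$$S(x,z)=t|\langle z,\nabla g(x)\rangle|+t^2z^\top Hz,\qquad b(x)=\mathbb E\big[e^{S(x,Z)-1}\mathbf 1\{S(x,Z)>1\}\big].$$
The Hessian bound gives $|tU'(r)-1|\le S$ on $[0,t]$. Since $\operatorname{tr}H\le G^2$,
$$\mathbb E\,e^{Z^\top HZ/(4G^2)}=\det\big(I-H/(2G^2)\big)^{-1/2}\le\sqrt2.\tag{4}$$

Let $\mathsf Q(x)$ be the law of the query $(R,x+RZ)$. Let $\mathsf Q^\pm(x)$ be the signed measure obtained when the conditional law of $R$ given $Z$ is replaced by
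$$\varsigma(dr)=U'(r)e^{-U(r)}\mathbf 1_{(0,t)}(r)\,dr+e^{-U(t)}\delta_t(dr).$$

**Lemma A.2.** *If $S\le1$, the conditional law of $R$ is $\varsigma$, and $\varsigma\le(2/t)\,dr+\delta_t$. Moreover,*
$$\mathrm{TV}(\mathsf Q(x),\mathsf Q^\pm(x))\le b(x),\qquad\int b\,d\nu\le b_*:=2e^{-1/(2\tau)}.$$

*Proof.* If $S\le1$, then $0\le U'\le2/t$, so $U$ is nondecreasing and at most $2$ on $[0,t]$. Hence $\mathbb P(R>r\mid Z)=e^{-U(r)}$ for $r<t$. This proves the first statement.

If $S>1$, then $\varsigma$ has total mass one, and its negative part has mass at most
$$\int_0^t\frac{S-1}te^{(S-1)r/t}\,dr=e^{S-1}-1.$$
Its TV distance from any probability measure is thus at most $e^{S-1}$. This gives the bound by $b(x)$.

For $X\sim\nu$, A1 gives $\mathbb Ee^{|\langle Z,\nabla g(X)\rangle|/G}\le2\,\mathbb Ee^{|\nabla g(X)|^2/(2G^2)}\le2\sqrt2$. Together with (4) and Cauchy–Schwarz, this yields $\mathbb Ee^{S/(2\tau)}\le2$. Finally, $e^{S-1}\mathbf 1\{S>1\}\le e^{(S-1)/(2\tau)}$. ∎

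**Lemma A.3 (Dependence on the starting point).** *If $t|\nabla g(x)|\le\sqrt\tau$ and $u=\min\{1,|x-x'|/t\}$, then*
$$\mathrm{TV}(\mathsf Q(x),\mathsf Q(x'))\le C\omega(u)+4e^{-1/(16\tau)}.$$

*Proof.* We may assume $0<u<1$. At every point $\bar x$ of the segment $[x,x']$, we have $t|\nabla g(\bar x)|\le\sqrt\tau+\tau^2\le2\sqrt\tau$. Cauchy–Schwarz and (4) give
$$\mathbb Ee^{pS(\bar x,Z)}\le2e^{4p^2\tau},\qquad0\le p\le1/(8\tau^2).$$
Taking $p=1/(8\tau)$ gives $b(\bar x)\le2e^{-1/(16\tau)}$, and taking $p=4$ gives $\mathbb Ee^{4S}\le C$. By Lemma A.2, it remains to compare $\mathsf Q^\pm(x)$ with $\mathsf Q^\pm(x')$.

Let $\varphi_r$ be the density of $\mathcal N(0,r^2I)$. At levels $r<t$, the measure $\mathsf Q^\pm(\bar x)$ has density
$$\varphi_r(y-\bar x)\,e^{g(\bar x)-g(y)-r/t}\Big(\frac1t+\frac{\langle\nabla g(y),y-\bar x\rangle}r\Big).$$
Write $y=\bar x+rz$. The exponential is at most $e^S$, and the last factor is at most $(1+S)/t$ in absolute value. Also $t|\nabla g(y)|\le1+\sqrt S$, because $|\nabla^2g\,z|\le\|H\|^{1/2}|H^{1/2}z|$.

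The derivative of the density in $\bar x$ along a unit vector $\mathbf n$, at fixed $y$, is therefore bounded in absolute value by
$$\frac C{rt}\,\varphi_r(y-\bar x)\,(1+|\langle z,\mathbf n\rangle|)\,e^{2S}.$$
Its integral in $y$ is at most $C/(rt)$. Integrating along the segment and over $r\in[ut,t)$ contributes $Cu\log(1/u)$. The same computation for the component at $r=t$ contributes $Cu$. On $r<ut$, each of the two measures has total variation at most $u\,\mathbb E[(1+S)e^S]\le Cu$. ∎

## B Proofs of the upper bounds

**Proof of Proposition 3.1.** Apply Lemma A.1 with $\psi(r,y)=e^{-g(y)-r/t}/\int e^{-g}d\pi$. Then $\psi(0,\cdot)\pi=\nu$ and $\psi(r,Y_r)=\psi(0,X)e^{-U(r)}$. The integrability condition holds because $\mathbb E[(1+S)e^S]<\infty$ for $X\sim\nu$.

The lemma says exactly that the map $\Phi:(r,y)\mapsto\Phi_r(y)$ pushes $\nu\mathsf Q^\pm$ forward to $\nu$. The same map pushes $\nu\mathsf Q$ forward to $\nu\mathsf K_t$. Lemma A.2 now gives $\mathrm{TV}(\nu\mathsf K_t,\nu)\le\int b\,d\nu\le b_*$. ∎

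**Proof of Theorem 3.2.**

*Step 1: an invariant comparison chain.* A maximal coupling of $\nu\mathsf K_t$ and $\nu$ gives a kernel $\mathsf J$ with $\nu\mathsf K_t\mathsf J=\nu$. It moves an input of law $\nu\mathsf K_t$ with probability at most $b_*$. The kernel $\mathsf K^*=\mathsf K_t\mathsf J$ preserves $\nu$, and hence preserves $M$-warmness.

*Step 2: contraction of the noising.* Let $\rho$ be $M$-warm. Put $\sigma^2=t^2-s^2$ and $\gamma=\sigma^2/(C_P+\sigma^2)$. The functions
$$f=\frac{d\rho_s}{d\nu_s},\qquad\phi=\frac{d\rho_t}{d\nu_t},\qquad P\phi(x)=\mathbb E\phi(x+\sigma Z)$$
take values in $[0,M]$. Gaussian integration by parts gives $\sigma^2|\nabla P\phi(x)|^2\le\operatorname{Var}\phi(x+\sigma Z)$.

Set $V=\operatorname{Var}_{\nu_t}\phi=\chi^2(\rho_t\|\nu_t)$ and $V'=\operatorname{Var}_{\nu_s}P\phi$. By A2 and the law of total variance,
$$V'\le\frac{C_P}{\sigma^2}(V-V')+\delta M^2,\qquad\text{that is,}\qquad V'\le(1-\gamma)V+\gamma\delta M^2.$$
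Also $V=\operatorname{Cov}_{\nu_s}(f,P\phi)\le\frac12(\operatorname{Var}_{\nu_s}f+V')$, and $\operatorname{Var}_{\nu_s}f\le\chi^2(\rho\|\nu)$ by data processing. Therefore
$$(1+\gamma)\,\chi^2(\rho_t\|\nu_t)\le\chi^2(\rho\|\nu)+\gamma\delta M^2.\tag{5}$$

*Step 3: contraction of the chain.* The event $\{\mathcal E>2\}$ has probability $e^{-2}$ and is independent of $(x,Z)$. On this event the query is $(t,x+tZ)$. Joint convexity of $\chi^2$ and data processing give
$$\chi^2(\rho\mathsf K^*\|\nu)\le\chi^2(\rho\mathsf Q\|\nu\mathsf Q)\le e^{-2}\chi^2(\rho_t\|\nu_t)+(1-e^{-2})\chi^2(\rho\|\nu).$$
By (5), the right side is at most $(1-\gamma')\chi^2(\rho\|\nu)+\gamma'\delta M^2$, where
$$\gamma'=\frac{e^{-2}\gamma}{1+\gamma}\ge\frac{t^2}{20(C_P+t^2)}.$$
Since $\chi^2(\rho^0\|\nu)\le M$, iteration yields
$$\mathrm{TV}\big(\rho^0(\mathsf K^*)^n,\nu\big)\le\sqrt M\,e^{-n\gamma'/2}+M\sqrt\delta.\tag{6}$$
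At each step $\mathsf J$ moves with probability at most $Mb_*$. This proves the statement for $\widetilde\Phi=\Phi$.

*Step 4: the learned map.* Run the learned chain and the chain $\mathsf K^*$ from the same point, coupling their queries maximally at each step. Let $Q_j$ be the $j$th query of the comparison chain. Its law is at most $M\nu\mathsf Q$. Put $u_j=\min\{1,|\widetilde\Phi(Q_j)-\Phi(Q_j)|/t\}$.

Lemma A.2, A3 and the concavity of $\omega$ give
$$\mathbb E\,\omega(u_j)\le M\big(b_*+3\omega(\varepsilon)\big).$$
Proposition 3.1 and A1 give
$$\mathbb P\big(t|\nabla g(\Phi(Q_j))|>\sqrt\tau\big)\le M\big(b_*+2e^{-1/\tau}\big).$$
The probability that the queries first differ at step $j+1$ is at most
$$Mb_*+\mathbb E\,\mathrm{TV}\big(\mathsf Q(\Phi(Q_j)),\mathsf Q(\widetilde\Phi(Q_j))\big).$$
By Lemma A.3 and the two preceding bounds, this is at most $CM(e^{-1/(16\tau)}+\omega(\varepsilon))$.

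If the $n$th queries agree and the last application of $\mathsf J$ does not move, the truncated distance between the outputs is $u_n\le\omega(u_n)$. Summing over the steps and adding (6) proves (2). ∎

**Proof of Corollary 3.3.** We have $(C_P+t^2)/t^2\le C_1^2\kappa L^2$, so the first term of (2) is at most $\sqrt Me^{-2L}\le\alpha/4$. Since $\kappa M/\alpha\le e^L$, the term $CnMe^{-C_1L/16}$ is at most $\alpha/4$ for large $C_1$. Each of the other two terms is at most $\alpha/4$ by hypothesis. ∎

## C The hard instances

Throughout, $\Lambda$ is sufficiently large, $\ell=\Lambda^6$ and $D=\Lambda^8$. The standard basis of $\mathbb R^{k+1}$ is $e_0,\dots,e_k$.

### C.1 Model

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\mu$ be the uniform law on the box $\mathcal B=\{0\}\times[-\ell,\ell]^k$. Define
$$\beta_\xi(x)=\prod_{i=1}^k\chi(k\xi_ix_i/\ell),\qquad\bar\nu^\xi=2^{k\beta_\xi}\mu+e^{-2\Lambda}\sum_{i=0}^k(\delta_{De_i}+\delta_{-De_i}).$$
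Set $\pi^\xi\propto e^{-x_0}\bar\nu^\xi$, so that $\nu^\xi\propto\bar\nu^\xi$, and take $\rho^0=\mu$. The *blank prior* $\pi^\circ$ is defined in the same way with $\beta_\xi$ replaced by $0$.

We call $(2^{k\beta_\xi}-1)\mu$ the *hidden part*. It has mass at most $1$ and is supported in the orthant
$$O_\xi=\{x:\xi_ix_i>0\text{ for all }i\ge1\}.$$
The set $\mathcal B_\xi=\{x\in\mathcal B:\xi_ix_i\ge\ell/k\text{ for all }i\ge1\}$ has $\bar\nu^\xi$-mass $(1-1/k)^k\ge1/4$. The total mass of $\bar\nu^\xi$ is at most $9/4$, so
$$\nu^\xi(\mathcal B_\xi)\ge1/9,\qquad\mu\le3\nu^\xi.\tag{7}$$

We use the variables $\lambda=1/r$ and $w=y/r$, in which (1) becomes $dw/d\lambda=m$. Under $\pi^\xi$, the conditional law of $X$ given $Y_r=y$ is proportional to
$$\exp\big(\langle\lambda w-e_0,x\rangle-\lambda^2|x|^2/2\big)\,\bar\nu^\xi(dx).\tag{8}$$
Let $m^\xi$ be its mean, and let $m^\circ$ be the corresponding mean for the blank prior. Let $q$ be the fraction of (8) contributed by the hidden part. Then $|m^\xi-m^\circ|\le2Dq$.

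With $\eta_\lambda=e^{-3\Lambda-\lambda}$, define
$$\widetilde m^\xi=m^\circ+\chi(q/\eta_\lambda)\,(m^\xi-m^\circ),\qquad\widetilde s^{\,\xi}_r(y)=(\widetilde m^\xi-y)/r^2.$$
The field $\widetilde m^\xi$ is smooth and bounded by $D$. It equals $m^\circ$ where $q\le\eta_\lambda/2$ and equals $m^\xi$ where $q\ge\eta_\lambda$. In particular,
$$|\widetilde m^\xi-m^\xi|\le2D\eta_\lambda.\tag{9}$$

### C.2 Each call inspects one orthant

**Lemma C.1.** *If $y\notin O_\xi$, then $\widetilde\Phi^\xi_r(y)=\Phi^\circ_r(y)$ for every $r>0$, where $\Phi^\circ$ is the exact CM of the blank prior.*

*Proof.* Let $(w_\lambda)_{\lambda\ge1/r}$ be the blank trajectory started at $y/r$. The blank prior is symmetric in each coordinate $i\ge1$, so its flow preserves the sign of each such coordinate. Hence there is $i\ge1$ with $\xi_iw_{\lambda,i}\le0$ for all $\lambda$.

Put $\lambda_*=1/(10\sqrt D)$. Call $(\lambda,w)$ *exposed* if $\lambda\le\lambda_*$ and $\|\lambda w-e_0\|_\infty\le1/20$. Steps 1 and 2 show that $q\le\eta_\lambda/2$ at every point of the blank trajectory that is not exposed.

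*Step 1: low noise.* Let $\lambda\ge\lambda_*$. When $\mu$ is reweighted as in (8), the coordinate $u=\xi_ix_i$ has density proportional to $e^{\theta u-\lambda^2u^2/2}$ on $[-\ell,\ell]$, with $\theta\le0$. On the hidden part, $u\ge u_0:=\ell/(2k)$. The density at such a point is at most $e^{-\lambda^2u_0^2/2}$ times the density at $u-u_0$. Therefore
$$q\le2^ke^{-\lambda^2\ell^2/(8k^2)}\le\exp\big(\Lambda-\lambda^2\Lambda^{10}/8\big)\le\eta_\lambda/2,$$
where the last inequality uses $\lambda\ge\Lambda^{-4}/10$.

*Step 2: high noise, not exposed.* Let $\lambda\le\lambda_*$ and $\vartheta=\|\lambda w-e_0\|_\infty\ge1/20$. In (8), one of the atoms has weight at least $\exp(-2\Lambda+D\vartheta-D/200)$. The hidden part has weight at most $e^{k\ell\vartheta}\le e^{D\vartheta/\Lambda}$. Hence
$$q\le\exp(2\Lambda-D\vartheta/2)\le\eta_\lambda/2.$$

*Step 3: exposed trajectories end at $a=De_0$.* Consider a trajectory of either $m^\circ$ or $\widetilde m^\xi$ that is exposed at time $\lambda_1$. Put $\zeta_\lambda=w_\lambda-\lambda a$. Its speed is at most $D$ and $\lambda_1^2D\le1/100$, so
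$$\|\lambda_1\zeta_{2\lambda_1}-e_0\|_\infty\le\tfrac1{20}+\tfrac3{100}=\tfrac8{100}.$$

Suppose that $\lambda\ge2\lambda_1$ and $\|\lambda_1\zeta_\lambda-e_0\|_\infty\le1/10$. Every support point $x\ne a$ satisfies $\Delta:=D-x_0\ge D$ and $\|a-x\|_1\le2\Delta$. Thus $\lambda_1\langle\zeta_\lambda,a-x\rangle\ge\frac45\Delta$. The exponent in (8) at $x$, minus the exponent at $a$, equals
$$\Delta-\lambda\langle\zeta_\lambda,a-x\rangle-\tfrac12\lambda^2|a-x|^2\le\Delta\Big(1-\frac{4\lambda}{5\lambda_1}\Big)\le-\frac{3D\lambda}{10\lambda_1}.$$
The atom $a$ has mass $e^{-2\Lambda}$ and the total mass is at most $3$. So $m^\circ$, $m^\xi$ and their convex combination $\widetilde m^\xi$ are all within
$$6D\exp\big(2\Lambda-3D\lambda/(10\lambda_1)\big)\le e^{-\lambda/\lambda_1}$$
of $a$.

Consequently $\lambda_1\zeta_\lambda$ moves by at most $\lambda_1^2\le1/100$ after time $2\lambda_1$, and the threshold $1/10$ is never reached. Thus $\zeta_\lambda$ stays bounded and $w_\lambda/\lambda\to a$.

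*Conclusion.* If the blank trajectory is never exposed, it also solves $dw/d\lambda=\widetilde m^\xi$, and the two maps agree by uniqueness. Otherwise the two trajectories agree up to the first exposed time, and both end at $a$ by Step 3. ∎

### C.3 Accuracy of the learned map

**Lemma C.2.** *For $r\le1$, $\ \int\min\{1,|\widetilde\Phi^\xi_r-\Phi^\xi_r|\}\,d\nu^\xi_r\le e^{-\Lambda}$, where $\Phi^\xi$ is the exact CM of $\pi^\xi$.*

*Proof.* We compare both flows with the flow of the law $\hat\nu\propto2^{k\beta_\xi}\mu$, whose conditional mean we denote by $\hat m_r$.

The log-density of $\hat\nu$ on $\mathcal B$ has Hessian norm at most $Ck^4/\ell^2\le1/2$. Its conditional laws at level $r\le1$ are therefore $(r^{-2}-\frac12)$-strongly log-concave on $\mathcal B$. By the Brascamp–Lieb inequality, their covariance is at most $(r^{-2}-\frac12)^{-1}I$. Since $\nabla\hat m_r$ is this covariance divided by $r^2$,
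$$\nabla\hat m_r\preceq(1+r^2)I.\tag{10}$$
The backward flow maps of $\hat\nu$ between levels in $(0,1]$ are thus $2$-Lipschitz. They converge almost everywhere as the final level tends to zero, hence everywhere. Because $\hat m_r\in\mathcal B$ and $\mathcal B$ is convex, they do not increase the distance to $\mathcal B$.

Suppose $\operatorname{dist}(y,\mathcal B)\le\ell$ and $\lambda\ge1$. Every atom is at distance at least $D/2$ from $y$, and every point of $\mathcal B$ is within $D/4$. The prior odds of the atoms against $\mathcal B$ are at most $e^D$. Their conditional probability is therefore at most $e^{D-3\lambda^2D^2/32}\le\eta_\lambda$. By (9), both $m^\xi$ and $\widetilde m^\xi$ are within $4D\eta_\lambda$ of $\hat m$. The corresponding velocities in (1) differ from that of $\hat\nu$ by at most $4D\lambda\eta_\lambda\le4De^{-3\Lambda}$.

Now start at level $r\le1$ from a point within $\Lambda$ of $\mathcal B$. By (10) and Grönwall's inequality, the exact and learned trajectories stay within $8De^{-3\Lambda}r$ of the trajectory of $\hat\nu$. In particular, they never leave the region just considered. Restarting this comparison at levels tending to zero shows that both trajectories converge. Their limits differ by at most $16De^{-3\Lambda}$.

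Finally, a sample from $\nu^\xi_r$ is within $\Lambda$ of $\mathcal B$ except with probability at most $2(k+1)e^{-2\Lambda}+e^{-\Lambda^2/8}$. The sum of these errors is at most $e^{-\Lambda}$. ∎

### C.4 Proofs of the lower bounds

**Proof of Theorem 3.5.**

(a) By (9), the score error is at most $2D\lambda^2e^{-3\Lambda-\lambda}\le e^{-\Lambda}$.

(b) Warmness is (7). Assumption A1 holds with $H=0$ and $G=2$, and A3 follows from Lemma C.2.

For A2, the Poincaré constant of $\mu$ is at most $\ell^2$, and $d\hat\nu/d\mu$ varies by a factor of at most $2^k$. So $\hat\nu$ has Poincaré constant at most $C_P=2^k\ell^2$. The atoms have total $\nu^\xi$-mass $p\le e^{-\Lambda}$, and hence
$$\operatorname{Var}_{\nu^\xi}f\le(1-p)\operatorname{Var}_{\hat\nu}f+p\,(\sup f-\inf f)^2\le C_P\int|\nabla f|^2\,d\nu^\xi+e^{-\Lambda}(\sup f-\inf f)^2.$$

(c) Evaluate the score at $r=D$ and $y=D^2e_0$, where $\lambda w=e_0$. The exponential in (8) is then radial and lies in $[e^{-1/2},1]$ on the support. The hidden part has mass at least $3/16$, so $q\ge e^{-1/2}/16\ge\eta_\lambda$ and $\widetilde m^\xi=m^\xi$.

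By symmetry, only the hidden part contributes to the coordinates $i\ge1$ of $m^\xi$. The signs of these coordinates of $\widetilde s^{\,\xi}_r(y)$ are therefore $\xi_1,\dots,\xi_k$.

(d) The set $\mathcal B_\xi$ is at distance at least $1$ from the complement of $O_\xi$. By (7), a successful algorithm must output a point of $O_\xi$ with probability at least $\frac19-\frac1{20}>\frac1{20}$.

Fix the algorithm's randomness, including its samples from $\rho^0$, and run it for at most $N$ calls with $\Phi^\circ$. Its query points and its output meet at most $N+1$ of the disjoint orthants $O_\xi$. For every other $\xi$, Lemma C.1 shows that the run with $\widetilde\Phi^\xi$ is identical, so its output misses $O_\xi$. Averaging over the randomness and over uniform $\xi$ gives $(N+1)2^{-k}\ge1/20$. ∎

**Proof of Corollary 3.6.** The upper bound is Corollary 3.3. For the lower bound, take the largest $k$ with $1+4\cdot2^k(2k)^{12}\le\kappa$, and apply Theorem 3.5 with $\Lambda=2k$. Then $\kappa\asymp2^kk^{12}$.

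The parameters of Corollary 3.3 satisfy $t\asymp1/k$ and $n\asymp2^kk^{15}$. By part (b), $\delta=e^{-2k}$ and $n\,\omega(\varepsilon)\le C2^kk^{17}e^{-2k}$. Both tend to zero, so these instances satisfy the hypotheses for large $\kappa$. Since $\mathsf T_t\ge\mathsf T_1$, part (d) shows that at least $2^k/20-1\ge c\,\kappa/\log^{12}\kappa$ calls are needed. ∎
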